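# An Exponential Gap Between Actor-Critic with an Exact Critic and Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Labbi et al. (2026) showed that entropy-regularized actor-critic with an exact critic converges linearly, as deterministic policy gradient does. We show that the two methods can nevertheless be exponentially far apart. For temperature $\lambda$ and discount $\gamma$, we construct an MDP of size polynomial in $N=\gamma/(\lambda(1-\gamma))$ that policy gradient solves in polynomially many iterations. On the same MDP, and from the same uniform policy, actor-critic with an exact critic loses a constant fraction of the value for $e^{\Omega(N)}$ iterations, with probability $1-e^{-\Omega(N)}$. This holds for every constant step size and for every deterministic schedule bounded by $(1-\gamma)/\lambda$. We also prove an improved upper bound for all MDPs, which shows that the exponent has the right order.

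## 1. Introduction

Actor-critic (AC) methods follow a sampled policy gradient, weighted by an advantage that a critic supplies (Konda & Tsitsiklis, 1999). They have two sources of error: the critic is imperfect, and the actor sees one state-action pair at a time.

Labbi et al. (2026) isolated the second source for tabular softmax policies with entropy regularization. They proved that, with an exact critic, the variance of the actor's update is at most a multiple of the squared gradient norm. Their algorithm, Ent-AC, therefore converges linearly. They conclude that it matches deterministic policy gradient (PG), and that the remaining difficulty lies in learning the critic.

There are two senses in which AC could match PG:

- *Matching in accuracy:* on a fixed MDP, both need $O(\log(1/\epsilon))$ iterations as $\epsilon\to0$.
- *Matching in cost:* on every MDP, a well-tuned AC needs at most polynomially more iterations than PG.

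Their theorem gives the first. It leaves the second open, because its prefactor is exponential in $1/\lambda$. Known hard instances do not decide the question. They either slow down PG itself (Li et al., 2021) or become easy at a polynomially smaller step size (Lattimore, 2026).

We prove that *matching in cost fails by an exponential factor*. Our contributions are the following.

- **A separation (Theorem 2).** On an explicit MDP, PG is polynomial and exact-critic AC is exponential, even if its step sizes are tuned to that MDP. To our knowledge, no superpolynomial gap that survives step-size tuning was known in this direction between softmax PG and its unbiased sampled version.
- **An upper bound with an exponent of the same order (Theorem 1).** For step sizes up to $(1-\gamma)/\lambda$, Ent-AC improves the policy on every sample path and never uses its projection. The exponent in the resulting bound no longer depends on the initial distribution.

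**Table 1.** Iteration counts with an exact critic. Polynomial factors are omitted in the first two rows. The quantity $\Lambda$ is defined in Section 3, and $\Lambda\le 2N$ on our MDP.

| Result | Method | MDP | Iterations |
|---|---|---|---|
| Labbi et al. (2026) | AC | any | $\le\tau_\lambda^{-3}\log\frac1\epsilon$, where $\tau_\lambda^{-3}\ge\exp\frac{12\Lambda}{(1-\gamma)\rho_{\min}}$ |
| Theorem 1 | AC | any | $\le e^{4\Lambda}\log\frac1\epsilon$ |
| Theorem 2(a) | PG | ours | $O(N^5)$ at constant accuracy |
| Theorem 2(b) | AC | ours | $\ge e^{cN}$ at constant accuracy |

Section 2 discusses earlier work and Section 3 fixes notation. Sections 4 and 5 state the upper and lower bounds. The appendices contain the full proofs.

## 2. Related Works

**Exact gradients.** Mei et al. (2020) proved linear convergence of entropy-regularized softmax PG, and Liu et al. (2024) enlarged the range of step sizes. Li et al. (2021) showed that unregularized PG can need exponential time. From their construction we borrow state-dependent action sets, and auxiliary states that raise the occupancy of chosen states. Our task differs because the exact method must succeed.

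**The effect of sampling.** Mei et al. (2021) showed that on-policy sampling can make natural and normalized PG commit to a wrong action. Ent-AC has no such asymptotic failure. For gradient bandits, Baudry et al. (2025) found step sizes above which the regret deteriorates.

The closest construction is due to Lattimore (2026). In a diffusion model of a bandit, noise picks a winner between two good arms, and many bad arms make the choice persist. Our "gate" uses a similar persistence effect. In his example, a step size of order $\Delta^2$ up to logarithms, where $\Delta$ is the gap, removes the problem.

Schaul et al. (2019) described winner-take-all dynamics that arise when a policy with shared parameters controls its own data. We use a tabular form of this feedback to amplify exponentially small noise. The analysis follows the general plan of Pemantle (1990) for leaving an unstable equilibrium, here in finite time and for arbitrary schedules. In general nonconvex optimization, Du et al. (2017) gave a separation in the opposite direction, where noise helps.

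**Monotone improvement.** Cen et al. (2022) proved that regularized natural PG improves the policy for step sizes up to $(1-\gamma)/\lambda$. Mei et al. (2022) observed pathwise improvement for sampled, unregularized natural PG with a value baseline. Lemma 1 is a counterpart of these facts for Ent-AC.

## 3. Background

**Entropy-regularized MDPs.** We consider finite MDPs with rewards in $[0,1]$, discount $\gamma$, and an initial distribution $\rho$ with smallest entry $\rho_{\min}>0$. Unlike Labbi et al. (2026), we let the action set depend on the state, and we write $A$ for its largest size. Policies are softmax, $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, and $d_\theta(s)=(1-\gamma)\sum_t\gamma^t\,\mathbb P(S_t=s)$ is the occupancy measure from $\rho$.

We measure values in units of $\lambda$:
$$v_\theta(s)=\mathbb E_s\sum_{t\ge0}\gamma^t\Big(\frac{r(S_t,A_t)}\lambda-\log\pi_\theta(A_t|S_t)\Big),\qquad q_\theta=\frac r\lambda+\gamma Pv_\theta .$$
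The advantage is $\alpha_\theta(s,a)=q_\theta(s,a)-\log\pi_\theta(a|s)-v_\theta(s)$. The objective, in the original units, is $J(\theta)=\lambda\sum_s\rho(s)v_\theta(s)$. A star denotes optimal values. We set
$$\Lambda=\max_{s,a}q_\star(s,a)\le\frac{1+\gamma\lambda\log A}{\lambda(1-\gamma)} .$$

**The two algorithms.** Both start from $\theta_0=0$. For a step size $\eta_k$, put $\beta_k=\lambda\eta_k/(1-\gamma)$. PG is gradient ascent on $J$:
$$\theta_{k+1}(s,a)=\theta_k(s,a)+\beta_k\,d_k(s)\pi_k(a|s)\,\alpha_k(s,a)\qquad\text{for all }(s,a).$$
Ent-AC with an exact critic draws one pair $(s,a)$ with probability $d_k(s)\pi_k(a|s)$ and changes only that logit:
$$\theta_{k+1}(s,a)=\theta_k(s,a)+\beta_k\,\alpha_k(s,a).$$
Its expected update is the PG update. Labbi et al. (2026) follow each update with a projection, which changes the policy only if some probability is below
$$\tau_\lambda=\min\Big\{\tfrac13\exp\Big(-\tfrac{16+8\gamma\lambda\log A}{\lambda(1-\gamma)^2\rho_{\min}}\Big),\ 3^{-8}A^{-4}\Big\}.$$

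**Two identities.** Fix a state and omit it from the notation. Since $\sum_a\pi(a)\alpha(a)=0$,
$$\alpha(a)=y_a-\bar y,\qquad y_a=q(a)-\theta(a)+\text{const},\qquad \bar y=\sum_a\pi(a)y_a. \tag{1}$$

Next, let $\sigma$ be the logistic function and write $\pi(a)=\sigma(\ell)$. Vary only $\theta(a)$, with $q$ held fixed. Then $\sum_b\pi(b)(q(b)-\log\pi(b))$ has derivative $\sigma'(\ell)(\ell^\star-\ell)$. Here $\ell^\star$ is $q(a)$ minus the same sum for $\pi$ conditioned on the other actions. Moreover,
$$\alpha(a)=(1-\pi(a))(\ell^\star-\ell). \tag{2}$$
Drawing $a$ thus moves its log-odds a fraction $\beta_k(1-\pi(a))$ of the way to $\ell^\star$. With two actions, $\ell^\star$ is the difference of their $q$-values.

## 4. Analysis of Ent-AC: Upper Bound

The proofs for this section are in Appendix A. The first lemma applies to both algorithms.

**Lemma 1.** *Let $\theta'(s,a)=\theta(s,a)+c(s,a)\alpha_\theta(s,a)$ with all $c(s,a)\in[0,1]$. Then $v_{\theta'}\ge v_\theta$ at every state. If $c$ equals $\beta$ at one pair $(s,a)$ and vanishes elsewhere, then, with $x=|\alpha_\theta(s,a)|$,*
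$$v_{\theta'}(s)-v_\theta(s)\ge\tfrac12\,\beta\,\pi_\theta(a|s)\min(x,x^2/2).$$

Monotonicity keeps the probabilities away from zero.

**Lemma 2.** *If all $\beta_k\le1$, then Ent-AC satisfies $\pi_k(a|s)\ge A^{-2}e^{-2\Lambda}>\tau_\lambda$ for all $k,s,a$. In particular, the projection never changes the policy.*

**Theorem 1.** *On every MDP and for every constant $\eta\le(1-\gamma)/\lambda$, Ent-AC with an exact critic satisfies*
$$\mathbb E[J^\star-J(\theta_k)]\le\Big(1-\frac{\beta(1-\gamma)^2\rho_{\min}^2}{2A^4e^{4\Lambda}}\Big)^k\big(J^\star-J(\theta_0)\big).$$

The guarantee of Labbi et al. (2026) requires a step size proportional to $\tau_\lambda$ and has a prefactor proportional to $\tau_\lambda^{-3}$. For the uniform initialization, Theorem 1 lifts this step-size restriction and removes $1/((1-\gamma)\rho_{\min})$ from the exponent. We now show that the remaining exponential is necessary, even on MDPs that are easy for PG.

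## 5. Analysis of Ent-AC: Lower Bound

**Theorem 2.** *There are absolute constants $c,C,N_0>0$ with the following property. Let $\gamma\in[\frac12,1)$ and $\lambda\in(0,1]$ satisfy $N=\gamma/(\lambda(1-\gamma))\ge N_0$. Then there is an MDP with at most $N^7$ states, at most $2N^3$ actions per state, and uniform $\rho$, on which both statements below hold.*

*(a) For every constant $\eta\in(0,(1-\gamma)/\lambda]$ and every $\epsilon\in[e^{-N/30},1]$, PG satisfies*
$$J^\star-J(\theta_k)\le\frac{\epsilon}{1-\gamma}\qquad\text{for all }k\ge\frac{CN^4}{\eta\lambda\epsilon}.$$

*(b) Run Ent-AC with an exact critic, using either any deterministic sequence $\eta_k\in(0,(1-\gamma)/\lambda]$, with or without projection, or any larger constant step size, without projection. With probability at least $1-e^{-cN}$,*
$$J^\star-J(\theta_k)\ge\frac c{1-\gamma}\qquad\text{for all }k\le e^{cN}.$$

On this MDP we have $\Lambda\le2N$ and $1/(1-\gamma)\le2N$. The two theorems therefore determine the order of the exponent.

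**Corollary 1.** *Fix a sufficiently small $\epsilon>0$ and let $N$ be large. To reach an expected gap of $\epsilon/(1-\gamma)$ on this MDP, PG with $\eta=(1-\gamma)/\lambda$ needs $O(N^5)$ iterations. Ent-AC, with the best step sizes among those in Theorem 2(b), needs between $e^{cN}$ and $e^{9N}$.*

From now on, $N$ is large and $c,C$ are absolute constants that may change between occurrences. Every $o(\cdot)$ is uniform in $\gamma$ and in the step sizes.

**The construction.** Put $Q=\gamma N$, $n=\lceil N^{11/4}\rceil$ and $K=\lceil N^3\rceil$. The MDP consists of $\lceil N\rceil$ disjoint copies of one block.

A block has two absorbing states $\top$ and $\bot$, each with a single action. The reward is $1$ at $\top$ and $0$ everywhere else. An action *pays* $x\in[0,N]$ if it leads to $\top$ with probability $x/N$ and to $\bot$ otherwise. Its $q$-value is then $x$. The other states are as follows.

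| States | Actions |
|---|---|
| Two families, $+$ and $-$, of $n$ *leaves* each | Two actions, paying $N$ and $0$ |
| One *hub* | Actions $+$ and $-$, each leading to a uniform leaf of that family |
| One *gate* | An action $g$ leading to a uniform leaf among all $2n$; three *decoys* paying $0.9Q$; $K$ *neutral* actions paying $0.8Q$ |
| $nK$ *feeders* | One action, leading to the hub and the gate with probability $1/5$ each, and otherwise to $\bot$ |

Let $U_\pm$ be the average of $v/N$ over family $\pm$, and let $z$ be the log-odds of action $+$ at the hub. The difference of the hub's two $q$-values, and the $q$-value of $g$, are
$$D=Q(U_+-U_-),\qquad q(g)=\tfrac Q2(U_++U_-).$$
Thus $g$ is the best action at the gate once both families are learned. It is the worst while either family is unlearned.

Let $B=nK+2n+4$ be the size of a block, and set
$$\omega=\frac{1+\gamma nK/5}B\in\Big[\frac1{11},\frac15\Big],\qquad \zeta=\frac nB\in\Big[\frac1{2K},\frac1K\Big].$$
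In units of $(1-\gamma)/\lceil N\rceil$, the hub and the gate each have occupancy $\omega$. Family $\pm$ has occupancy
$$p_\pm=\gamma\omega\,\sigma(\pm z)+\tfrac12\gamma\omega\,\pi(g)+\zeta, \tag{3}$$
spread evenly over its leaves. Note that $2\omega+p_++p_-<1$.

At the gate we use (1) with $y_a=q(a)-0.8Q-\theta(a)$. When all $\beta_k\le1$, an update of either algorithm replaces coordinates of $y$ by convex combinations of coordinates. By Lemma 1, $q(g)$ only increases, and it does so by at most $0.6Q$ in total. Hence
$$y_a\in[-0.3Q,\,0.7Q],\qquad|\alpha(a)|\le Q,\qquad|\theta(g)|\le Q. \tag{4}$$

**Why PG succeeds.** Under PG the hub stays uniform by symmetry, so the two families are learned together. Since $K\gg n$, this happens before the gate has moved, and $g$ takes the lead. Appendix B proves Theorem 2(a).

**Why Ent-AC fails.** We first study one block. In the *block process* with steps $(\beta_k)$, iteration $k$ selects the hub with probability $\omega$, the gate with probability $\omega$, and a uniform leaf of family $\pm$ with probability $p_\pm$. It then performs the Ent-AC update at the selected state. With the remaining probability it does nothing.

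Let $k_{\max}=\lfloor e^{c_0N}\rfloor$, where $c_0\le1/50$ is an absolute constant fixed in Appendix C. Put $w_k=\min(\beta_kN,1)$.

**Proposition 1 (one family is starved).** *For any deterministic $\beta_k\in(0,1]$, the following holds with probability at least $c$: $q_k(g)\le0.8Q$ for every $k\le k_{\max}$ such that*
$$\sum_{j<k}w_j\big(\pi_j(g)+\zeta\big)\le N^2. \tag{5}$$

*Proof sketch.* The hub sends more samples to the better family, which then improves faster. In the clock $t_k=\sum_{j<k}w_jN/n$, this makes $D$ grow exponentially at a constant rate. The leaves need time of order $N$ to learn, so a small imbalance is multiplied by $e^{\Omega(N)}$. A schedule that covers one unit of clock time in $k_{\max}$ samples creates an imbalance of order at least $k_{\max}^{-1/2}$. The hub therefore commits to one family, and the other receives little beyond the traffic counted in (5). The full proof is in Appendix C. ∎

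**Proposition 2 (the gate closes).** *Let $\beta_k\in(0,1]$ be deterministic, or let $\beta_k$ be a constant larger than $1$. With probability at least $c$, $\pi_k(g)\le C/K$ for all $k\le k_{\max}$.*

*Proof sketch.* A decoy takes over the gate before (5) fails. The starved family may be learned later, but $g$ is then drawn about as rarely as a single neutral action. The $K$ neutral actions together drive the decoy's logit up to order $N$ before the logit of $g$ can move. The full proof is in Appendix D. ∎

*Proof of Theorem 2(b).* By Lemma 2 we may ignore the projection. By (3), Ent-AC can be generated as follows. Each iteration independently receives the label of a given block with probability $(1-\gamma)/\lceil N\rceil$, and no label with probability $\gamma$. The labelled block makes one step of the block process.

Given the labels, the blocks are independent block processes with deterministic steps. By Proposition 2 and Hoeffding's inequality, with probability at least $1-e^{-cN}$, a constant fraction of the blocks have $\pi(g)\le C/K$ throughout the first $k_{\max}$ iterations.

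In such a block the gate has value at most $0.9Q+o(Q)$, while its optimal value is at least $Q$. Every feeder of the block therefore loses at least $cQ$, and feeders make up more than half of the block. Hence $J^\star-J(\theta_k)\ge c\lambda Q=c\gamma^2/(1-\gamma)$. ∎

## 6. Conclusion

An exact critic removes the actor's variance at the optimum. Along the way, that variance can still decide which action the policy commits to, at a cost of $\exp(\Theta(1/(\lambda(1-\gamma))))$ samples. The exponent in the exact-critic guarantee of Labbi et al. (2026) can thus be reduced substantially, but the guarantee cannot be made polynomial, even relative to the running time of PG.

The lower bound is specific to Ent-AC with one sample per update. It does not cover step sizes that adapt to the samples, or varying schedules that exceed $(1-\gamma)/\lambda$. The success of PG relies on the exact symmetry of the two families. We do not know whether a similar separation holds with a bounded number of actions.

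## A. Proofs of the Upper Bound

**Proof of Lemma 1.** Primes denote quantities at $\theta'$. Define
$$\Gamma(s)=\sum_a\pi'(a|s)\big(q(s,a)-\log\pi'(a|s)\big)-v(s).$$
Then $v'-v=\Gamma+\gamma P_{\pi'}(v'-v)$. So $\Gamma\ge0$ implies $v'-v\ge\Gamma$.

Fix a state and let $Z=\sum_a\pi_ae^{c_a\alpha_a}$. Then $\Gamma=\sum_a\pi'_a(1-c_a)\alpha_a+\log Z$. Using $Z\log Z\ge Z-1$ and $\sum_a\pi_a\alpha_a=0$,
$$Z\Gamma\ge\sum_a\pi_a\Big[e^{c_a\alpha_a}\big(1+(1-c_a)\alpha_a\big)-1-\alpha_a\Big]=\sum_a\pi_a\alpha_a^2\int_0^{c_a}(1-t)e^{t\alpha_a}\,dt\ge0 .$$

For the second claim we may assume $\pi_a<1$, since otherwise $x=0$. By (2) and the bound $\sigma'(\ell+u)\ge\sigma'(\ell)e^{-|u|}$,
$$\Gamma=x^2\int_0^\beta\sigma'(\ell+t\alpha_a)\Big(\frac1{1-\pi_a}-t\Big)dt\ge\pi_ax^2\int_0^\beta(1-t)e^{-tx}dt\ge\beta\pi_ax^2\int_0^1(1-t)e^{-tx}dt .$$
The last integral equals $(x-1+e^{-x})/x^2$ and decreases in $x$. It is at least $1/4$ for $x\le2$, and at least $1/(2x)$ for $x\ge2$. ∎

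**Proof of Lemma 2.** Consider the unprojected iteration at a fixed state. By Lemma 1, $q_k(a)\in[0,\Lambda]$ is nondecreasing in $k$. Let $m_k$ be the maximum of $\theta_k(a)-q_k(a)$ over $a$, and let $\bar m_k$ be its $\pi_k$-average. By (1), drawing $a$ sets
$$\theta_{k+1}(a)=(1-\beta_k)\theta_k(a)+\beta_k\big(q_k(a)+\bar m_k\big).$$
Hence $m_k$ is nonincreasing, and $m_0\le0$.

The entropy of $\pi_k$ is at most $\log A$. Therefore $\sum_a\pi_k(a)\theta_k(a)\ge\max_a\theta_k(a)-\log A$, which gives $\bar m_k\ge m_k-\log A-\Lambda$. By induction,
$$m_k-\log A-\Lambda\le\theta_k(a)\le m_k+\Lambda\qquad\text{for all }a.$$
Thus $\pi_k(a)\ge A^{-2}e^{-2\Lambda}$. Bounding the minimum in $\tau_\lambda$ by the geometric mean of its two terms gives
$$\tau_\lambda<A^{-2}\exp\Big(-\frac{4\Lambda}{(1-\gamma)\rho_{\min}}\Big)\le A^{-2}e^{-2\Lambda}.\qquad∎$$

**Proof of Theorem 1.** The Bellman residual at $s$ is
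$$\mathcal B(s)=\log\sum_ae^{q_k(s,a)}-v_k(s)=\log\sum_a\pi_k(a|s)e^{\alpha_k(s,a)}.$$
Choose $s$ to maximize it, and then $a$ to maximize $x=|\alpha_k(s,a)|$. The soft Bellman operator is a $\gamma$-contraction, so $J^\star-J(\theta_k)\le\lambda\mathcal B(s)/(1-\gamma)$. By Hoeffding's lemma, $\mathcal B(s)\le\min(x,x^2/2)$.

Let $\pi_{\min}=A^{-2}e^{-2\Lambda}$. The pair $(s,a)$ is drawn with probability at least $(1-\gamma)\rho_{\min}\pi_{\min}$. By Lemma 1, this draw raises $J$ by at least $\frac12\lambda\rho_{\min}\beta\pi_{\min}\mathcal B(s)$, and no draw lowers $J$. The claimed contraction follows. ∎

## B. Policy Gradient on the Hard MDP

We prove Theorem 2(a). Let $\kappa=\eta\lambda/\lceil N\rceil\le1/(2N)$. Each iteration changes the gate logit $\theta(a)$ by $\kappa\omega\pi(a)\alpha(a)$. By (4), this is at most $1/8$ in absolute value.

**Step 1: the leaves.** By symmetry, $z=0$ and all leaves have the same log-odds $\ell_k$ for the action paying $N$. By (2) and (3),
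$$\ell_{k+1}=\ell_k+\frac{2\kappa p_+}n\,\sigma'(\ell_k)(N-\ell_k),\qquad p_+\ge c.$$
So $\ell_k$ increases in $[0,N]$. While $\ell_k\le N/2$, the bound $\sigma'(\ell)\ge e^{-\ell}/4$ shows that $e^{\ell_k}$ gains at least $c\kappa N/n$ per step. Hence
$$U_\pm\ge\sigma(\ell_k)\ge1-\frac{Cn}{\kappa Nk}-e^{-N/2}. \tag{6}$$
In particular, $q_k(g)\ge0.99Q$ for all $k\ge k_1$, where $k_1=\lceil Cn/(\kappa N)\rceil$.

**Step 2: $g$ takes the lead.** While all gate logits lie in $[-1,1]$, each moves by at most $e^2\kappa Q/K$ per step. Up to time $7k_1$ they are therefore $O(n/K)=o(1)$.

For $a\ne g$, let $\Delta_a=\theta(g)-\theta(a)$. During this period, the increment of $\Delta_a$ is
$$\frac{\kappa\omega}K\big(q(g)-q(a)+o(Q)\big).$$
We have $q(g)-q(a)\ge-0.4Q$ before $k_1$, and $q(g)-q(a)\ge0.09Q$ from $k_1$ on. Since $6\cdot0.09>0.4$, all $\Delta_a$ are positive at time $7k_1$.

**Step 3: $g$ keeps the lead.** Suppose that all $\Delta_b\ge0$ at some time $k\ge7k_1$. If $\Delta_a>1$, it is still positive one step later. If $\Delta_a\le1$, use (1) to write
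$$\alpha(g)=\sum_{b\ne g}\pi(b)\big(q(g)-q(b)-\Delta_b\big).$$
The term $b=a$ is at least $cQ/K$. A negative term has $\Delta_b>0.09Q$, so it is at least $-\Delta_be^{-\Delta_b}\ge-Qe^{-0.09Q}$. Thus $\alpha(g)>0$.

We also have $\alpha(g)>\alpha(a)$ and $\pi(g)\ge\pi(a)$, so $\Delta_a$ does not decrease. By induction, $\pi_k(g)\ge1/(K+4)$ for all $k\ge7k_1$.

**Step 4: convergence.** By (6), $U_\pm\ge1-\epsilon/4$ after $Cn/(\kappa N\epsilon)$ iterations, where $C$ is large enough that this exceeds $7k_1$. From then on, as long as the gate's value $v$ is below $(1-\epsilon/2)Q$, we have $\alpha(g)\ge q(g)-v\ge\epsilon Q/4$. So $\theta(g)$ gains at least $c\kappa\epsilon Q/K$ per step. By (4), this lasts at most $CK/(\kappa\epsilon)$ steps. By Lemma 1, values never decrease afterwards.

The optimal value is at most $N+e^{-N}$ at a leaf, and at most $Q+e^{-N}+(K+3)e^{-0.1Q}$ at the gate. The uniform policy is optimal at the hub. Hence $v_\star-v_k\le\epsilon N$ at every state once $k\ge CK/(\kappa\epsilon)$. Since $\lambda N\le1/(1-\gamma)$ and $K/\kappa\le CN^4/(\eta\lambda)$, this proves the claim. ∎

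## C. Symmetry Breaking: Proof of Proposition 1

We may set $\beta_k=1$ for $k\ge k_{\max}$, since this does not affect the iterates up to $k_{\max}$. We write $\mathbb E_k$ for the expectation given the first $k$ iterations. Define
$$h_k=\frac{w_kN}n,\qquad t_k=\sum_{j<k}h_j .$$

### C.1 One leaf

By (2), the log-odds $\ell$ of a leaf increases in $[0,N]$. Its value divided by $N$ is a function $u(\ell)\in[\frac12,1+\frac1N]$, with
$$u(0)=\tfrac12+\tfrac{\log2}N,\qquad u'(\ell)=\sigma'(\ell)(1-\ell/N).$$
With probability $\sigma(\pm\ell)$, an update adds $\beta_kN\psi_\pm(\ell)$ to $\ell$, where $\psi_\pm(\ell)=\sigma(\mp\ell)(1-\ell/N)$. Let $G_k(u)$ be the expected increase of $u$, as a function of its current value.

**Lemma 3.** *An update increases $u$ by at most $w_k$, and by at least $cw_k$ if $\ell\le1$. For $U\in[u(0),0.55]$ and $u\in[u(0),u(N)]$,*
$$|G_k'(U)|\le Cw_k,\qquad|G_k(u)-G_k(U)-G_k'(U)(u-U)|\le Cw_k(u-U)^2 .$$

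*Proof.* The upper bound holds because $u'\le1/4$ and the range of $u$ has length less than $1$. The lower bound holds because $\psi_\pm\ge1/4$ on $[0,1]$ and $u'\ge c$ on $[0,2]$. Next,
$$G_k(u(\ell))=\sum_\pm\sigma(\pm\ell)\int_0^{\beta_kN}\psi_\pm(\ell)\,u'\big(\ell+t\psi_\pm(\ell)\big)\,dt .$$
The first three derivatives of $u$ at $x\in[0,N]$ are $O(e^{-x})$. For $\ell\in[0,1]$, the integrand and its first two $\ell$-derivatives are therefore $O((1+t)^2e^{-t/4})$. Their integrals are $O(w_k)$.

Changing variables gives $|G_k'|,|G_k''|\le Cw_k$ on $[u(0),u(1)]$. Taylor's theorem then covers $u\le u(1)$. If $u>u(1)>0.73$, then $u-U\ge0.18$, and the bound follows from $0\le G_k\le w_k$. ∎

### C.2 The drift of the imbalance

Fix a constant $\delta\le0.05$, chosen below. Let $\bar k$ be the first index with $t_{\bar k}\ge\delta N/2$. Iteration $k$ raises $U_\pm$ by at most $w_k/n=h_k/N$. Hence, on every sample path,
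$$U_\pm\le\tfrac12+\delta\qquad\text{for }k\le\bar k. \tag{7}$$

Let $V_k$ be the sum, over the two families, of the empirical variance of $u$ within the family. For $k\le\bar k$, (7) gives $V_k\le2\delta$. By Markov's inequality, it also implies that at least three quarters of each family have $\ell\le1$.

Let $\bar G_\pm$ be the average of $G_k$ over family $\pm$. Lemma 3 gives
$$cw_k\le\bar G_\pm\le w_k,\qquad|\bar G_+-\bar G_-|\le Cw_k\big(|U_+-U_-|+V_k\big).$$
The expected increment of $D$ is $\frac Qn(p_+\bar G_+-p_-\bar G_-)$, and $p_+-p_-=\gamma\omega\tanh(z/2)$. So for $k<\bar k$,
$$D_{k+1}=D_k+h_k\big(\mu_k\tanh(z_k/2)+\chi_k\big)+\xi_k, \tag{8}$$
where $\mu_k$ and $\chi_k$ are known at time $k$, and
$$c\le\mu_k\le1,\quad|\chi_k|\le C\Big(\frac{|D_k|}N+V_k\Big),\quad\mathbb E_k\xi_k=0,\quad|\xi_k|\le2h_k,\quad\mathbb E_k\xi_k^2\ge ch_k^2 .$$
The last bound holds because the increment of $D$ vanishes with probability at least $\omega$, and has modulus at least $ch_k$ with probability at least $\frac34\gamma\omega$.

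These constants do not depend on $\delta$, and $|\chi_k|\le C\delta$. We fix $\delta$ so that
$$|\chi_k|\le\tfrac12\mu_k\tanh(1/4). \tag{9}$$

If a leaf with value $u$ in a family with mean $U$ gains $\Delta$, then $V$ grows by at most $(2(u-U)\Delta+\Delta^2)/n$. Within a family, the average of $(u-U)G_k(u)$ equals the average of $(u-U)(G_k(u)-G_k(U))$. Lemma 3 therefore gives
$$\mathbb E_kV_{k+1}\le\Big(1+\frac{Ch_k}N\Big)V_k+\frac n{N^2}h_k^2 . \tag{10}$$

### C.3 Windows and the noise scale

Let $\underline\mu\in(0,1]$ be an absolute lower bound on $\mu_k\tanh(z/2)/z$ for $|z|\le1$, and put $T=2\log4/\underline\mu$. Set $k_0=0$, and let $k_m$ be the first index with $t_{k_m}\ge t_{k_{m-1}}+T$. The window $I_m=[k_{m-1},k_m)$ has clock length between $T$ and $T+1$.

We use the first $M=\lfloor\delta N/(4T+4)\rfloor$ windows, so that $t_{k_M}\le\delta N/4$. We fix $c_0\le1/50$ so that $k_{\max}\le2^M$.

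The schedule may concentrate its noise in any window, so we select the window that matters most. Let $s_m^2=\sum_{k\in I_m}h_k^2$, and let $m_\star\le M$ maximize $2^{-m}s_m$. Define
$$s=s_{m_\star},\qquad S_m=3^{\max(m-m_\star,0)}\,s,\qquad S(k)=S_m\ \text{ for }k\in I_m .$$
For $m\le M$ we have $s_m\le2^{m-m_\star}s$. Together with $h_k\le N/n$, this gives
$$s_m\le S_m,\qquad\sum_{m\le M}\frac{s_m}{S_m}\le4,\qquad s_m\le CN^{-7/8}. \tag{11}$$

The first window has at most $k_{\max}+Cn\le2^{M+1}$ iterations. By Cauchy–Schwarz, $s_1\ge2^{-M/2}$. Since $2^{m_\star-1}s_1\le s\le1$, we obtain
$$m_\star\le M/2+1,\qquad S_M\ge2^{M-1}s_1\ge1. \tag{12}$$

### C.4 The spread of the leaves and the lag of the hub

By (10), the nonnegative process $e^{-Ct_k/N}V_k/S(k)$ starts at zero and has conditional increments at most $nh_k^2/(N^2S(k))$. By (11), these deterministic bounds sum to $O(N^{-1/8})$ over $k<k_M$. The maximal inequality for nonnegative supermartingales shows that, with probability $1-o(1)$,
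$$V_k\le N^{-1/16}S(k)\qquad\text{for all }k<k_M. \tag{13}$$

Let $\nu$ be the first $k$ at which $|D_k|\ge1$, or the inequality in (13) fails, or $k=k_M$. Define
$$x_k=D_k-z_k,\qquad R_k=\max\Big(S(k),\ \max_{j\le k}|D_j|\Big),\qquad\tau=\frac{N^2}n\le N^{-3/4}.$$
By (2), $z_k$ is a convex combination of $D_0=0,\dots,D_k$. For $k<\nu$ we thus have $|z_k|\le\min(1,R_k)$.

For such $k$, a hub update multiplies $|x_k|$ by at most $1-\beta_k/4$, and $\beta_k\ge h_k/\tau$. Any other iteration changes $x_k$ by the increment of $D$. That increment has modulus at most $h_k\le\tau$, and its conditional mean has modulus at most $Ch_kR_k$. By Young's inequality,
$$\mathbb E_kx_{k+1}^2\le\Big(1-\frac{ch_k}\tau\Big)x_k^2+C\tau h_kR_k^2+h_k^2,$$
$$\mathbb E_k|x_{k+1}|^3\le\Big(1-\frac{ch_k}\tau\Big)|x_k|^3+3h_k(|x_k|+h_k)^2\le|x_k|^3+C\tau^2h_k .$$
Divide the first inequality by $R_k^2$, use $R_k\le R_{k+1}$, and sum both inequalities up to $\nu$. With (11), this yields
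$$\mathbb E\sum_{k<\nu}\frac{h_kx_k^2}{R_k^2}\le C\tau(\tau N+1)\le CN^{-1/2},\qquad\mathbb E|x_\nu|^3\le C\tau^2N\le CN^{-1/2}.$$
Hence, with probability $1-o(1)$,
$$\sum_{k<\nu}\frac{h_kx_k^2}{R_k^2}\le N^{-1/4},\qquad|x_\nu|\le\tfrac12 . \tag{14}$$

### C.5 Amplification

**Lemma 4.** *With probability at least $c$, $|D_\nu|\ge1$.*

*Proof.* For $k<\nu$, put $\mu'_k=\mu_k\tanh(z_k/2)/z_k\in[\underline\mu,1]$, defined by continuity at $z_k=0$, and put $f_k=\chi_k-\mu'_kx_k$. For $k\ge\nu$, put $\mu'_k=\underline\mu$ and $f_k=0$. In this proof only, replace $\xi_k$ for $k\ge\nu$ by $\pm h_k$ with independent fair signs. Define
$$\hat D_0=0,\qquad\hat D_{k+1}=(1+h_k\mu'_k)\hat D_k+h_kf_k+\xi_k .$$
By (8), $\hat D_k=D_k$ for $k\le\nu$.

Let $\Pi_{j,k}=\prod_{j\le i<k}(1+h_i\mu'_i)$. Over one full window, this product lies in $[4,e^{T+1}]$. For $j\le k$,
$$\hat D_k=\Pi_{j,k}\Big(\hat D_j+\sum_{i=j}^{k-1}\frac{\xi_i}{\Pi_{j,i+1}}+\sum_{i=j}^{k-1}\frac{h_if_i}{\Pi_{j,i+1}}\Big). \tag{15}$$
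Denote the first sum by $Y_{j,k}$. It is a martingale in $k$, because $\Pi_{j,i+1}$ is known at time $i$.

Let $X_m=\max_{k\le k_m}|\hat D_k|$. For $k<\nu$ we have $|f_k|\le|x_k|+CN^{-1/16}R_k$. On the event (14), Cauchy–Schwarz therefore gives
$$\sum_{k\in I_m}h_k|f_k|\le CN^{-1/16}(S_m+X_m)\qquad\text{for all }m\le M. \tag{16}$$

*Step 1: the noise creates an imbalance.* Let $j=k_{m_\star-1}$ and $k=k_{m_\star+b}$, where $b$ is a constant integer chosen in Step 3. By (12), $m_\star+b\le M$.

Condition on the first $j$ iterations. The window $I_{m_\star}$ alone gives $\mathbb E_jY_{j,k}^2\ge cs^2$. In window $m_\star+l$, the increment of index $i$ is at most $2h_i4^{-l}$ in modulus. The squares of these bounds sum to at most $4s^2\sum_{l\ge0}4^{-l}$. Azuma's inequality then gives $\mathbb E_jY_{j,k}^4\le Cs^4$.

Apply the Paley–Zygmund inequality to $(\hat D_j+Y_{j,k})^2$. It yields absolute constants $c_1,p>0$, independent of $b$, such that with probability at least $3p$,
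$$|\hat D_j+Y_{j,k}|\ge c_1s. \tag{17}$$

*Step 2: the noise stays within its envelope.* For $k_{m-1}\le i\le k_m$ we have
$$Y_{i,k_{m+1}}=\Pi_{k_{m-1},i}\big(Y_{k_{m-1},k_{m+1}}-Y_{k_{m-1},i}\big).$$
By Doob's inequality and (11), the event
$$|Y_{i,k_{m+1}}|\le LS_m\qquad\text{for all }m<M\text{ and }k_{m-1}\le i\le k_m \tag{18}$$
fails with probability at most $CL^{-2}\sum_{m<M}(s_m^2+s_{m+1}^2)/S_m^2\le CL^{-2}$. Fix $L\ge1$ so that this is at most $p$. The events (13), (14), (17) and (18) then hold together with probability at least $2p-o(1)$. We work on their intersection.

*Step 3: the imbalance leaves the envelope.* Choose $b$ with $4^bc_1\ge8L\,3^b$. Suppose that $X_{m_\star+b}<8LS_{m_\star+b}$. By (16), the last sum in (15), for the indices $j,k$ of Step 1, is then $o(s)$. By (17),
$$|\hat D_k|\ge4^{b+1}(c_1-o(1))\,s\ge8LS_{m_\star+b},$$
a contradiction. So there is a first $m\le M$ with $X_m\ge8LS_m$. Since $S_m$ is nondecreasing, this $m$ also satisfies $X_m>X_{m-1}$.

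*Step 4: it keeps growing.* Suppose that $m<M$, $X_m\ge8LS_m$ and $X_m>X_{m-1}$. The maximum $X_m$ is attained at some $i\in(k_{m-1},k_m]$. Apply (15) from $i$ to $k_{m+1}$. By (16), (18) and $S_{m+1}\le3S_m\le X_{m+1}$,
$$X_{m+1}\ge4\big(X_m-LS_m-o(1)X_{m+1}\big).$$
Hence $X_{m+1}\ge3X_m$, and both hypotheses pass to $m+1$. By induction and (12), $X_M\ge1$.

If $\nu<k_M$, then (13) forces $|D_\nu|\ge1$. If $\nu=k_M$, then $\hat D=D$ up to $k_M$, and $X_M\ge1$ gives the same conclusion. ∎

### C.6 Starvation

We return to the original noise in (8). Since $\sum_{k<\bar k}h_k^2\le CN^2/n=o(1)$, Doob's inequality gives $\max_{k\le\bar k}|\sum_{j<k}\xi_j|\le1/4$ with probability $1-o(1)$. Intersect this event with (14) and the event of Lemma 4. The two signs of $D_\nu$ are treated in the same way, so assume $D_\nu\ge1$. Then $z_\nu\ge1/2$.

Each $z_{k+1}$ lies between $z_k$ and $D_k$. By (8), (9) and induction,
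$$z_k\ge\tfrac12,\qquad D_k\ge\tfrac12+c\,(t_k-t_\nu)\qquad\text{for }\nu\le k\le\bar k .$$
Also $t_{\bar k}-t_\nu\ge\delta N/4$. So there is a constant $c_2\in(0,\delta/4]$ such that, with probability at least $c$ and after possibly exchanging the families,
$$D_{\bar k}\ge4c_2N,\qquad z_{\bar k}\ge0 .$$

Condition on a history up to $\bar k$ with this property. Let $\nu'$ be the first $k\ge\bar k$ at which either (5) fails or $U_-$ has gained more than $2c_2$ since $\bar k$. Before $\nu'$ we have $D_k\ge2c_2N$, because $U_+$ never decreases. Therefore $\min(z_k,c_2N)$ is nondecreasing up to $\nu'$, and it gains at most $c_2N$ in total. There are two cases at each step.

- If $z_k\le c_2N-1$, the hub's action $-$ is drawn with probability $\omega\sigma(-z_k)$. By (2), this raises $\min(z_k,c_2N)$ by at least $c_2w_k/2$.
- If $z_k>c_2N-1$, then $\sigma(-z_k)\le\zeta$.

Combining the two cases with (3) and (5) gives
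$$\mathbb E\sum_{\bar k\le k<\nu'}w_k\,p_{-,k}\le CN+CN^2 .$$
By Lemma 3, the expected gain of $U_-$ between $\bar k$ and $\nu'$ is at most $CN^2/n=o(1)$. By Markov's inequality, with conditional probability $1-o(1)$, the time $\nu'$ is triggered by the failure of (5).

On that event, (7) gives $U_-\le\frac12+\delta+2c_2\le0.575$ at every $k$ satisfying (5). At such times,
$$q_k(g)\le\tfrac Q2\big(1+\tfrac1N+0.575\big)\le0.8Q .$$
This proves Proposition 1. ∎

## D. The Gate: Proof of Proposition 2

In this appendix, $\theta$, $\pi$, $\alpha$ and $v$ refer to the gate.

### D.1 Steps $\beta_k\le1$

**A supermartingale.** Let
$$W_k=\sum_a\pi_k(a)\alpha_k(a)^2=\sum_{\{a,b\}}\pi_k(a)\pi_k(b)(y_a-y_b)^2,$$
where the second sum is over unordered pairs. By (1), a gate update changes $\|y\|_2^2$ by $-(2\beta_k-\beta_k^2)W_k\le-\beta_kW_k$ in expectation. By (4), a leaf update that raises $q(g)$ by $\Delta$ raises $\|y\|_2^2$ by at most $2Q\Delta$. Hence
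$$\Phi_k=\|y_k\|_2^2+2Q\big(Q+1-q_k(g)\big)+\omega\sum_{j<k}\beta_jW_j$$
is a nonnegative supermartingale, with $\Phi_0\le2N^2$.

Call $k$ *regular* if $\Phi_k\le N^{9/4}$. With probability $1-o(1)$, all times are regular. A neutral action has $y_a=-\theta(a)$. So at a regular time, at least $K/2$ neutral actions have logits in $[-1,1]$, and
$$\pi_k(g)\le\frac{2e^{\theta_k(g)+1}}K. \tag{19}$$

**Late times.** Call $k$ *late* if it is regular, $v_k\ge0.85Q$, and $\theta_k(g)\le1$. At a late time, (19) gives
$$v_k\le0.8Q+0.1Q\,\pi_k(\text{decoys})+o(Q).$$
So some decoy $b$ has $\pi_k(b)\ge0.1$.

If $\theta_k(b)\ge0.05Q$, then $\pi_k(g)\le e^{1-N/40}$. Otherwise $y_b\ge0.05Q$. Each of the $K/2$ neutral actions above has probability at least $e^{-2}\pi_k(g)$, and pairing them with $b$ gives $W_k\ge cKN^2\pi_k(g)$. In both cases,
$$\pi_k(g)\le\frac{CW_k}{KN^2}+e^{1-N/40}.$$

Iteration $k$ draws $g$ with probability $\omega\pi_k(g)$, and then moves $\theta(g)$ by at most $\beta_kQ$. We also have $\mathbb E\sum_k\omega\beta_kW_k\le\Phi_0$. The total absolute movement of $\theta(g)$ at late times before $k_{\max}$ therefore has expectation at most
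$$\frac{CN}K+k_{\max}Ne^{1-N/40}=o(1).$$
So it is at most $1$ with probability $1-o(1)$.

We now work on the event that this bound holds, that all times are regular, and that the conclusion of Proposition 1 holds. This event has probability at least $c$.

**Early times.** Let $k'$ be the first time with $v_k\ge0.85Q$, or $k_{\max}$ if that comes sooner. We claim that for $k\le k'$, the decoy logits are nonnegative and all other logits are nonpositive. This is true at time $0$. Suppose it holds up to some $k<k'$.

At each $j\le k$, every decoy has advantage at least $0.9Q-v_j\ge0.05Q$, and some decoy has probability at least $1/(K+4)$. So $W_j\ge cN^2/K$, and regularity gives $\sum_{j<k}\beta_j\le CKN^{1/4}$. By (19), $\pi_j(g)+\zeta\le C/K$. The left side of (5) is therefore at most $CN^{5/4}$, and Proposition 1 gives $q_k(g)\le0.8Q$.

Every decoy logit is at most $0.05Q$. Otherwise the decoys would carry probability $1-o(1)$, and $v_k\ge0.85Q$. The function $t\mapsto e^t(0.1Q-t)$ increases on $[0,0.05Q]$, so each decoy contributes at least $0.1Q$ to $\sum_ae^{\theta(a)}y_a$. Neutral actions contribute nonnegative terms, and $g$ contributes at least $-0.3Q$. Thus $\bar y\ge0$.

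By (1), drawing an action $a$ that is not a decoy sets its logit to
$$(1-\beta_k)\theta_k(a)+\beta_k\big(q_k(a)-0.8Q-\bar y\big)\le0 .$$
Drawing a decoy increases its logit. This proves the claim.

**Conclusion.** We have $\theta_k(g)\le0$ for $k\le k'$. If $k'<k_{\max}$, Lemma 1 gives $v_k\ge0.85Q$ from $k'$ on. By induction, every time in $[k',k_{\max}]$ is then late, because the total movement at late times is at most $1$. So $\theta_k(g)\le1$ for all $k\le k_{\max}$, and (19) gives the result.

### D.2 Constant steps $\beta>1$

Under any policy, $0\le q(g)\le Q+1$. Gate actions that have never been drawn all have logit $0$. The order of first draws is therefore an initial segment of a uniformly random permutation of the $K+4$ actions.

Fix a decoy $b$. With probability $1/16-o(1)$, the permutation places $b$ in its first half, and places $g$ and the other two decoys in its second half. On this event, each of these four actions has probability at most $2/K$ until $b$ is first updated, or forever if it never is.

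At that update, $v\le0.8Q+o(Q)$, so $\alpha(b)\ge0.09Q-\log\pi(b)$. The log-odds $\ell$ of $b$ is at least $\log\pi(b)$ before the update. Since $\beta>1$, it is at least $0.09\beta Q$ afterwards.

It remains to follow the process from the first time that $\ell\ge0.09\beta Q$, without conditioning on the permutation. In (2) we have $\ell^\star\ge-Q$. While $\ell\ge0.05\beta Q$, drawing $b$ therefore lowers $\ell$ by at most
$$\beta e^{-\ell}(\ell+Q)\le C\ell^2e^{-\ell}\le CN^2e^{-N/40},$$
and any other gate action is drawn with probability at most $e^{-N/40}$.

Since $k_{\max}\le e^{N/50}$, with probability $1-o(1)$ no other gate action is drawn during the next $k_{\max}$ iterations, and $\ell$ falls by $o(1)$. Then $\pi_k(g)\le e^{-N/40}$ throughout. So $\pi_k(g)\le2/K$ for all $k\le k_{\max}$, with probability at least $1/16-o(1)$. ∎
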